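\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,mathrsfs}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\sB}{\mathscr B}
\newcommand{\sH}{\mathscr H}
\newcommand{\sK}{\mathscr K}
\newcommand{\sM}{\mathscr M}
\newcommand{\bk}{{\boldsymbol k}}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{L\'evy-driven GPS networks with heavy-tailed input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study stable networks of Generalized Processor Sharing (GPS) nodes with arbitrary fixed routes, cycles included. Each flow keeps one weight along its route, and the inputs are independent nondecreasing L\'evy processes with regularly varying or light tails. We show that heavy tails propagate only along chains of flows with increasing ratio of mean rate to weight. We obtain the exact asymptotics of the stationary end-to-end backlog (i)~at all stable loads, for a heavy-tailed flow that is at least as heavy as the flows preceding it in such chains, and (ii)~at all non-critical loads and for all tail indices, for a heavy-tailed flow that visits every node. Both results follow from a multiple-jump expansion for an arbitrary set of buffers, which gives exact asymptotics under a non-degeneracy condition. The main tool is deterministic: the fluid model has a unique solution, which is piecewise linear and stable under perturbations of the input, uniformly in time. In examples, a flow inherits the tail of a flow that it never meets, and an overflow needs any prescribed number of big jumps of the same flow.
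\end{abstract}

\maketitle

\section{Introduction}\label{s.intro}

A link that carries both smooth and bursty traffic needs a scheduler that shields the former from the latter. The standard model of such a scheduler is {\it generalized processor sharing} (GPS), which divides the capacity among the backlogged flows in proportion to their weights. Traffic usually crosses several links, so the protection that matters to a user is end to end. Parekh and Gallager \cite{PG} established end-to-end guarantees for sources with bounded bursts. When bursts are heavy-tailed, the corresponding question is which flows determine the tail of the backlog of a given flow, and what that tail is.

Much is known for a single node. Borst, Boxma and Jelenkovi\'c \cite{BBJ} identified two kinds of behavior. Under {\it reduced-load equivalence} a flow is in effect served at a constant rate, and under {\it induced burstiness} it takes over the tail of a competitor. Lelarge \cite{Lel} found exact subexponential asymptotics for overflow caused by one big event. D\c{e}bicki, Liu, Mandjes and Sierpi\'nska-Tu\l acz \cite{DLMS}, whose paper is our starting point, treated two regularly varying L\'evy inputs in four scenarios. They observed that GPS protects a flow in three of them and fails to do so in the fourth.

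For networks, the closest result is that of van Uitert and Borst \cite{vUB}, who proved a reduced-load equivalence for two feed-forward configurations. Ozturk, Mazumdar and Likhanov \cite{OML} allow cyclic interaction under a different sharing rule, and obtain the order of the tail but not its constant. Exact asymptotics are available for monotone-separable networks, such as generalized Jackson networks \cite{BF,BFL}. A GPS network is not monotone, because a burst that holds back a flow at one node relieves the competitors of that flow at the next. Nor can it be analyzed node by node when the routes form cycles.

\vspace{2mm}

We allow arbitrary fixed routes. Our standing restrictions are that each flow has the same weight at all of its nodes, and that the inputs are independent nondecreasing L\'evy processes with regularly varying or light tails. The first result, Theorem \ref{th.fluid}, is deterministic. For an input made up of constant rates and finitely many jumps, the network equations have a unique solution, with a bounded number of linear pieces. Any perturbation of the cumulative input moves this solution by at most a constant times the size of the perturbation, however long the time horizon.

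This leads to three results on the stationary backlogs. Theorem \ref{th.one} shows that a flow can inherit a heavy tail only through a chain of flows whose ratios of mean rate to weight increase. It gives exact asymptotics whenever the flow is heavy-tailed and no flow in such a chain is heavier. Theorem \ref{th.path} treats a flow that visits all nodes, for arbitrary tail indices and non-critical loads. Its tail exponent solves a knapsack problem. Both are consequences of Theorem \ref{th.general}, an expansion for any set of buffers. That expansion gives exact asymptotics under a non-degeneracy condition on the fluid model, and in general only bounds when the condition fails. To our knowledge these are the first exact heavy-tail asymptotics for GPS networks of general topology.

Several ingredients have precedents. Ordering the flows by their ratio of rate to weight is the basis of the bounds in \cite{PG,ZTK}. Our fluid rates are a variant of max-min fair rates \cite{BG}, and similar static allocations occur in bufferless networks with fair dropping \cite{BFP}. Knapsack exponents and multiple big jumps appear in \cite{KLM,ZBM,RBZ}. The idea of counting the jumps of slightly perturbed fluid paths is taken from the work of Sharifnassab and Tsitsiklis \cite{ST} on delay stability under Max-Weight scheduling.

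Section \ref{s.model} sets up the model, and Section \ref{s.main} contains the theorems. Three families of networks are worked out in Section \ref{s.examples}. Section \ref{s.proofs} is devoted to the proofs.

\section{Notation and model description}\label{s.model}

There are finitely many nodes and flows. Node $n$ has capacity $c_n>0$. Flow $i$ has a weight $\phi_i>0$ and a route, which is any finite nonempty sequence of nodes. Each visit of a flow to a node has its own infinite buffer. We write $\sB$ for the set of all buffers and $\sB_n$ for the set of those at node $n$. If $b$ is a buffer of flow $i$, then $b^-$ denotes the preceding buffer on the route, or the source of flow $i$ when $b$ is the entry buffer. Throughout, $|\cdot|$ is the $\ell^1$ norm, and $f(s,t):=f(t)-f(s)$.

The cumulative inputs $\{Z_i(t):t\in\R\}$ are independent nondecreasing L\'evy processes, with L\'evy measures $\Pi_i$ and means $\mu_i=\E[Z_i(0,1)]>0$. Put
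\[\rho_i:=\mu_i/\phi_i ,\]
and let $\phi_b:=\phi_i$ and $\rho_b:=\rho_i$ for the buffers $b$ of flow $i$. With $\sH$ a nonempty set of {\it heavy-tailed} flows, our assumptions are the following.

\vspace{2mm}

{\bf A1}~~For $i\in\sH$ we have $\Pi_i((u,\infty))=u^{-\alpha_i}L_i(u)$, where $\alpha_i>1$ and $L_i$ is slowly varying at infinity. For $i\notin\sH$, all moments of $Z_i(0,1)$ are finite.

{\bf A2}~~$\sum_{b\in\sB_n}\phi_b\rho_b<c_n$ for every node $n$.

\vspace{2mm}

For $i\in\sH$ we abbreviate $p_i(u):=u^{1-\alpha_i}L_i(u)$. A function is {\it rapidly decreasing} if it is $o(u^{-\omega})$ for every $\omega>0$.

Let $z=(z_i)$ be a nondecreasing right-continuous input on some time interval. A {\it solution} with input $z$ consists of buffer contents $q_b(\cdot)\ge0$ and nondecreasing departure functions $D_b(\cdot)$ such that, for all $s<t$, all $n$ and all $b\in\sB_n$,
\begin{gather}
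q_b(t)=q_b(s)+D_{b^-}(s,t)-D_b(s,t),\label{e.bal}\\
\textstyle\sum_{a\in\sB_n}D_a(s,t)\le c_n(t-s),\label{e.cap}\\
q_b>0\text{ on }(s,t)\ \Longrightarrow\
\begin{cases}\text{equality holds in \eqref{e.cap}, and}\\
D_a(s,t)/\phi_a\le D_b(s,t)/\phi_b\ \text{ for all }a\in\sB_n.\end{cases}\label{e.gps}
\end{gather}
Here $D_{b^-}:=z_i$ if $b$ is the entry buffer of flow $i$. This is the usual definition of GPS, applied at every node. By \eqref{e.cap}, the departure function of each buffer is Lipschitz.

A {\it stationary solution} is a random solution $Q=(Q_b)$ on $\R$ with input $Z$, which is stationary jointly with the increments of $Z$.

\begin{Proposition}\label{p.exist}
Under {\bf A2} a stationary solution exists. It is unique if the measures $\Pi_i$ are finite.
\end{Proposition}

Our results hold for every stationary solution, so uniqueness is not needed when some $\Pi_i$ is infinite. For $E\subseteq\sB$ we write $Q_E:=\sum_{b\in E}Q_b(0)$. If $E$ consists of the buffers of flow $i$, we replace the subscript $E$ by $i$. Thus $Q_i$ is the stationary end-to-end backlog of flow $i$.

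\section{Main results}\label{s.main}

A large backlog should be the result of a few big jumps, with all inputs otherwise close to their mean rates. We therefore first describe how the network responds to such an input.

\subsection{The fluid model}\label{ss.fluid}

A {\it fluid input} is a function $\bar z$ that equals $\mu t$ plus finitely many upward jumps. A solution with such an input is a {\it fluid path}.

Suppose that $B\subseteq\sB$ is the set of nonempty buffers, and that buffer $b$ is served at rate $\phi_br_b$. We set $r_{b^-}:=\rho_b$ for entry buffers. Then $r$ must belong to
\[
P_B:=\Big\{r\in[0,\infty)^{\sB}:\ \sum_{b\in\sB_n}\phi_br_b\le c_n\ \text{for all }n,\quad r_b\le r_{b^-}\ \text{for all }b\notin B\Big\}.
\]
We call $b\in\sB_n$ {\it tight} for $r$ if $\sum_{a\in\sB_n}\phi_ar_a=c_n$ and $r_b=\max_{a\in\sB_n}r_a$. The set of tight buffers is $T(r)$. A vector $r\in P_B$ is an {\it allocation} for $B$ if
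\begin{equation}\label{e.alloc}
B\subseteq T(r)\qquad\text{and}\qquad r_b=r_{b^-}\ \text{ for all }b\notin T(r).
\end{equation}
By Lemma \ref{l.alloc} below, each $B$ has exactly one allocation $r(B)$. The finitely many vectors $r(B)$ are called {\it regimes}. The {\it drift} $d(r)$ of a regime is given by $d_b(r):=\phi_b(r_{b^-}-r_b)$. Distinct regimes have distinct drifts.

\begin{Theorem}\label{th.fluid}
Let $\mu\ge0$ be arbitrary ({\bf A2} is not required), and let $\bar z$ be a fluid input on $[0,\infty)$ with at most $m$ jumps.

{\rm (i)} From each initial state there is exactly one fluid path $\bar q$ with input $\bar z$. It has at most $(m+1)2^{|\sB|}$ linear pieces. On each piece there is a regime $r$ such that $\bar q$ vanishes outside $T(r)$ and has velocity $d(r)$.

{\rm (ii)} There is a constant $K_m\ge 1$, depending only on $m$ and the network, such that every solution $q$, with any input $z$, satisfies, for all $t\ge0$,
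\begin{equation}\label{e.lip}
|q(t)-\bar q(t)|\le K_m\Big(|q(0)-\bar q(0)|+\sup_{0\le s\le t}|z(0,s)-\bar z(0,s)|\Big).
\end{equation}
\end{Theorem}

The constants in our asymptotics are integrals over fluid paths. Let $\bk=(k_j)\in\N_0^{\sH}$ and $m=|\bk|$, and let $j_1,\dots,j_m$ be a list in which each $j\in\sH$ occurs $k_j$ times. Consider the fluid path that is empty in the distant past and in which flow $j_l$ jumps by $x_l$ at time $-t_l$, for $l=1,\dots,m$. Let $\Psi_E(\boldsymbol t,\boldsymbol x)$ be its total content in the buffers of $E$ at time $0$. Define
\begin{equation}\label{e.const}
C_E(\bk):=\frac1{\prod_jk_j!}\int_{(0,\infty)^{2m}}{\bf 1}\{\Psi_E(\boldsymbol t,\boldsymbol x)>1\}\prod_{l=1}^m\alpha_{j_l}x_l^{-\alpha_{j_l}-1}\,{\rm d}t_l\,{\rm d}x_l ,
\end{equation}
and $p^{\bk}(u):=\prod_{j\in\sH}p_j(u)^{k_j}$.

\subsection{Overflow through one big jump}\label{ss.one}

A congested node holds back first those flows whose rate is largest relative to their weight. A burst of flow $j$ should therefore delay only flows $l$ with $\rho_l>\rho_j$. These flows later release their own backlogs as bursts, and may delay others in turn.

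Write $j\to l$ if flows $j$ and $l$ have a node in common and $\rho_j<\rho_l$. Let $A_i$ consist of $i$ and all flows $j$ for which there is a chain $j\to\cdots\to i$. Let $g_{ij}(s)$ be the end-to-end backlog of flow $i$ in the fluid model, at time $s$ after a unit jump of flow $j$ into the empty network. Under {\bf A2} this function is piecewise linear with bounded support. Put
\[
C_{ij}:=\frac{\alpha_j}{\alpha_j-1}\int_0^\infty g_{ij}(s)^{\alpha_j-1}\,{\rm d}s,\qquad j\in\sH .
\]
Note that $C_{ii}>0$ for $i\in\sH$.

\begin{Theorem}\label{th.one}
Assume {\bf A1--A2}. If $A_i\cap\sH=\emptyset$, then $\pr(Q_i>u)$ is rapidly decreasing. Otherwise, as $u\to\infty$,
\[
\pr(Q_i>u)=\sum_{j\in A_i\cap\sH}\big(C_{ij}+o(1)\big)\,u^{1-\alpha_j}L_j(u).
\]
In particular, if $i\in\sH$ and $p_j=O(p_i)$ for all $j\in A_i\cap\sH$, then $\pr(Q_i>u)\sim\sum_{j\in A_i\cap\sH}C_{ij}\,p_j(u)$.
\end{Theorem}

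No load satisfying {\bf A2} is excluded, and the flows outside $A_i$ may have any tail indices. If all inputs are heavy-tailed with tails of the same order, the theorem gives the exact asymptotics of every flow.

\begin{Rem}
Put $\alpha_j:=\infty$ for $j\notin\sH$. A choice of weights lets every flow keep its own tail exponent, in every stable network, if and only if $\rho_j<\rho_l$ implies $\alpha_j\ge\alpha_l$. Sufficiency is immediate from Theorem \ref{th.one}. For necessity, let $\rho_j<\rho_l$ and $\alpha_j<\alpha_l$, and route these two flows alone through one node whose capacity lies strictly between $\mu_j+\mu_l$ and $\rho_l(\phi_j+\phi_l)$. Then $C_{lj}>0$.
\end{Rem}

\subsection{A flow that visits every node}\label{ss.path}

If no single competitor can hold back flow $i$, several of them may still do so together. For a flow that visits every node we can list all such coalitions. The other flows may join and leave its route anywhere, and travel in any direction. For $S\subseteq\sH\setminus\{i\}$ define
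\[
\Delta(S):=\min_n\Big(c_n-\sum_{b\in\sB_n}\phi_b\theta_b^S\Big),\qquad
\theta_b^S:=\begin{cases}\rho_i&\text{if $b$ belongs to a flow in }S,\\ \rho_b\wedge\rho_i&\text{otherwise.}\end{cases}
\]
This is the smallest spare capacity when the flows in $S$ are served as fast as flow $i$, relative to their weights, and no flow is served faster. Let $\mathscr S_i$ consist of the inclusion-minimal sets $S$ with $\Delta(S)<0$, together with $\{i\}$ if $i\in\sH$.

\begin{Theorem}\label{th.path}
Assume {\bf A1--A2}. Let flow $i$ visit every node, or at least every node $n$ with $c_n\le\rho_i\sum_{b\in\sB_n}\phi_b$. Suppose that the load is non-critical, in the sense that $\Delta(S)\ne0$ for all $S\subseteq\sH\setminus\{i\}$. If $\mathscr S_i=\emptyset$, then $\pr(Q_i>u)$ is rapidly decreasing. Otherwise, as $u\to\infty$,
\[
\pr(Q_i>u)\sim\sum_{S\in\mathscr S_i}C_i({\bf 1}_S)\prod_{j\in S}u^{1-\alpha_j}L_j(u),
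\]
where the constants $C_i({\bf 1}_S)$, given by \eqref{e.const}, are positive and finite.
\end{Theorem}

The tail exponent is thus $\min_{S\in\mathscr S_i}\sum_{j\in S}(\alpha_j-1)$. The critical capacity vectors lie in finitely many hyperplanes.

\subsection{An arbitrary set of buffers}\label{ss.general}

In general the order and timing of the jumps matter, and one flow may have to jump several times. We also have to allow for small fluctuations, which can decide the outcome in borderline cases.

For $\ve\ge0$, an {\it $\ve$-path} is a right-continuous function $y$ with values in $[0,\infty)^{\sB}$ and finitely many linear pieces, with the following properties. It starts in the empty state. Its only discontinuities are upward jumps in the entry buffers of flows in $\sH$. On each piece there is a regime $r$ such that $y$ vanishes outside $T(r)$ and $|\dot y-d(r)|\le\ve$. The $0$-paths are exactly the fluid paths with such jumps that start empty.

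Let $\sK_E^\ve$ be the set of $\bk\in\N_0^{\sH}$ for which some $\ve$-path, with at most $k_j$ jumps of each flow $j$, makes a buffer in $E$ nonempty. Put
\[
\sK_E:=\sK_E^0,\qquad \sK_E^+:=\bigcap_{\ve>0}\sK_E^\ve\ \supseteq\ \sK_E .
\]
Let $\sM_E$ be the set of coordinatewise minimal elements of $\sK_E^+$. Being an antichain in $\N_0^{\sH}$, it is finite. We call $E$ {\it non-degenerate} if $\sK_E^+\neq\emptyset$ and every minimizer of $\sum_jk_j(\alpha_j-1)$ over $\sK_E^+$ belongs to $\sK_E$.

\begin{Theorem}\label{th.general}
Assume {\bf A1--A2}, and let $E\subseteq\sB$.

{\rm (i)} For every $\bk\neq0$ we have $\liminf_{u\to\infty}\pr(Q_E>u)/p^{\bk}(u)\ge C_E(\bk)$. Moreover, $C_E(\bk)>0$ if and only if $\bk\in\sK_E$.

{\rm (ii)} If $\sK_E^+=\emptyset$, then $\pr(Q_E>u)$ is rapidly decreasing. Otherwise $C_E(\bk)<\infty$ for all $\bk\in\sM_E$ and, as $u\to\infty$,
\[
\pr(Q_E>u)=\sum_{\bk\in\sM_E}\big(C_E(\bk)+o(1)\big)\,p^{\bk}(u).
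\]
In particular, if $E$ is non-degenerate, then $\pr(Q_E>u)\sim\sum_{\bk\in\sM_E}C_E(\bk)\,p^{\bk}(u)$.
\end{Theorem}

\begin{Rem}
Degenerate cases exist. Take two flows at one node, with $2\in\sH$ and $\mu_1=c\,\phi_1/(\phi_1+\phi_2)$. One jump of flow 2 leaves flow 1 with zero drift, so the corresponding vector lies in $\sK_1^+\setminus\sK_1$. If flow 2 is the heavier one, this case is degenerate, and Theorem \ref{th.general} gives only bounds. The simultaneous emptying of two buffers is another possible source of degeneracy. Outside the setting of Theorem \ref{th.path} we do not claim that the degenerate parameters form a null set.
\end{Rem}

\section{Special cases}\label{s.examples}

For two nondecreasing inputs at one node, Theorems \ref{th.one} and \ref{th.path} give the four formulas of \cite{DLMS}. In their fourth scenario, for instance, $\phi_1+\phi_2=1$ and the graph of $g_{12}$ is a triangle with base $1/(c-\mu_1-\mu_2)$ and height $(\mu_1-\phi_1c)/(\phi_2c-\mu_2)$. The examples below involve more than one node.

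\subsection{Rate-proportional weights}

With these weights, reduced-load equivalence holds in every topology and for all tail indices.

\begin{Proposition}
Assume {\bf A1--A2} and $\phi_j=\mu_j$ for all $j$. Let $i\in\sH$ visit no node twice, and let $s_i$ be the minimum of $c_n-\sum_{b\in\sB_n}\phi_b$ over its route. Then, as $u\to\infty$,
\[\pr(Q_i>u)\sim\frac{1}{s_i(\alpha_i-1)}\,u^{1-\alpha_i}L_i(u).\]
\end{Proposition}

\begin{proof}
All $\rho_j$ equal $1$, so $A_i=\{i\}$. After a unit jump of flow $i$, let the other flows pass at their mean rates, and let flow $i$ use the remaining capacities as a tandem of constant-rate queues. A nonempty buffer of flow $i$ is then served at a rate above $\phi_i$, so \eqref{e.gps} holds and this is the fluid path. The tandem drains at the rate of its slowest node. Hence $g_{ii}(s)=(1-s_is)^+$, and Theorem \ref{th.one} applies.
\end{proof}

\subsection{Induced burstiness without a common node}

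Take two nodes with $(c_1,c_2)=(10,19)$, and three flows with unit weights and $\mu=(2,6,12)$. Flow 1 uses only node 1, flow 2 uses node 1 and then node 2, and flow 3 uses only node 2.

\begin{Proposition}
If {\bf A1} holds with $\sH=\{1\}$, then, as $u\to\infty$,
\[\pr(Q_3>u)\sim\frac{2\cdot6^{-\alpha_1}}{\alpha_1-1}\,u^{1-\alpha_1}L_1(u).\]
\end{Proposition}

\begin{proof}
After a unit jump of flow 1, node 1 serves both of its flows at rate $5$ until time $1/3$. At that time flow 1 is empty and flow 2 has backlog $1/3$. Flow 2 is then served at rate $8$ until time $1/2$, which leaves rate $11$ for flow 3. Afterwards flow 3 receives rate $13$ until it empties. Thus $g_{31}(s)=(1/6-|s-1/2|)^+$. Since $1\to2\to3$, Theorem \ref{th.one} gives the result.
\end{proof}

\subsection{Repeated jumps of one flow}

Take nodes $0,1,\dots,M$, with $c_0=5$, $c_n=10+n$ for odd $n$, and $c_n=7+n$ for even $n\ge2$. There are two flows, with unit weights and $\mu=(1,7)$. Flow 1 visits node $0$ and then the odd nodes in increasing order. Flow 2 visits nodes $1,2,\dots,M$. Let $b_n$ be its buffer at node $n$.

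\begin{Proposition}
If {\bf A1} holds with $\sH=\{1\}$, then for each $n=1,\dots,M$ there is $C_n\in(0,\infty)$ such that, as $u\to\infty$,
\[\pr(Q_{b_n}(0)>u)\sim C_n\big(u^{1-\alpha_1}L_1(u)\big)^{\lceil n/2\rceil}.\]
\end{Proposition}

\begin{proof}
Consider states in which flow 1 has no backlog beyond node $0$. Call such a state {\it on} if node $0$ is nonempty, and {\it off} otherwise. Put $a_n:=7+n$ for even $n\ge0$. For odd $n$, put $a_n:=5+n$ when on and $a_n:=9+n$ when off.

One checks from \eqref{e.alloc} that the allocation is as follows. Flow 1 has rate $5$ everywhere when on, and rate $1$ everywhere when off. A nonempty buffer $b_n$ has rate $a_n$, and an empty one has the minimum of $a_n$ and its inflow rate. No buffer of flow 1 is tight, except for its entry buffer in an on state.

Let $f$ be the largest $n$ for which $b_n$ is nonempty, with $f=0$ if there is none. For $n>f$, the buffer $b_n$ is tight if and only if $a_n\le\min(a_f,\dots,a_{n-1})$. This happens exactly when $n=f+1$ and either the state is on and $f$ is even, or the state is off and $f$ is odd. In both cases $b_{f+1}$ has drift $1$.

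By Lemma \ref{l.shield}(i), an $\ve$-path with small $\ve$ uses these allocations, and so it stays among the states considered. Each of its on periods begins with a jump. Moreover $f=0$ before the first on period, $f\le2l-1$ during the $l$-th one, and $f\le2l$ during the off period that follows. Filling $b_n$ therefore takes at least $\lceil n/2\rceil$ jumps.

Conversely, choose the on and off periods of a fluid path successively so short that the furthest buffer filled so far does not empty. Then $f$ increases by one in each period. Hence $\sK_{\{b_n\}}=\sK^+_{\{b_n\}}=\{k:k\ge\lceil n/2\rceil\}$, and Theorem \ref{th.general} applies.
\end{proof}

\section{Proofs}\label{s.proofs}

Two lemmas about regimes carry the deterministic part of the argument. For $r,r'\in\R^{\sB}$, write $r'\prec r$ if $r'$ is lexicographically strictly smaller than $r$ after the entries of both have been sorted in increasing order.

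\begin{Lemma}\label{l.alloc}
Each $B\subseteq\sB$ has exactly one allocation $r(B)$, and $r'\prec r(B)$ for every other $r'\in P_B$.
\end{Lemma}

\begin{proof}
The set $P_B$ is compact and nonempty. Maximizing the smallest entry, then the second smallest, and so on, we find a $\prec$-maximal $r\in P_B$. Suppose that $r$ is not an allocation. Then there is $b\notin T(r)$ with $b\in B$ or $r_b<r_{b^-}$. For small $\theta>0$, raise $r_b$ by $\theta$ and lower every entry that exceeds $r_b$ by $\sqrt\theta$.

The capacity constraints still hold, because the node of $b$ either has spare capacity or contains a lowered entry. Strict inequalities $r_a<r_{a^-}$ persist. If $a\notin B$ and $r_a=r_{a^-}$, then $a\ne b$, and $r_a$ is lowered whenever $r_{a^-}$ is. So the new vector lies in $P_B$. It has the same entries below $r_b$ as before, and one entry fewer equal to $r_b$. This contradicts maximality, so $r$ is an allocation.

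Now let $r$ be any allocation for $B$, and let $r'\in P_B\setminus\{r\}$. We claim that
\begin{equation}\label{e.maxmin}
r'_b>r_b\quad\Longrightarrow\quad r'_a<r_a\le r_b\ \text{ for some }a\in\sB .
\end{equation}
If $b$ is tight, this follows from the capacity constraint at its node. If not, then $b\notin B$ and $r'_{b^-}\ge r'_b>r_b=r_{b^-}$. Hence $b^-$ is a buffer and may replace $b$. Moving upstream in this way we reach a tight buffer, which proves \eqref{e.maxmin}.

Let $\lambda:=\min\{r_b\wedge r'_b:r_b\ne r'_b\}$. By \eqref{e.maxmin}, there is no $b$ with $r_b=\lambda<r'_b$. Thus $r$ and $r'$ have the same entries below $\lambda$, and $r'$ has strictly more entries equal to $\lambda$. This gives $r'\prec r$, which also implies uniqueness.
\end{proof}

\begin{Lemma}\label{l.piece}
Let $r$ be a regime. Suppose that $\bar q(t)=\bar q(0)+t\,d(r)$ is nonnegative and vanishes outside $T(r)$ for $t\in[0,t_1]$. Let $q$ be a solution with input $z$, such that $|q(0)-\bar q(0)|\le\sigma$ and $|z(0,t)-\mu t|\le\sigma$ on $[0,t_1]$. Then $|q-\bar q|\le C\sigma$ on $[0,t_1]$, where $C$ depends only on the network.
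\end{Lemma}

\begin{proof}
Below, $O(\sigma)$ is uniform on $[0,t_1]$, with a constant that depends only on the network. Put $\xi_b(t):=D_b(0,t)-\phi_br_bt$, and use the same notation for the sources, for which $\xi=O(\sigma)$. By \eqref{e.bal},
\begin{equation}\label{e.xi}
q_b-\bar q_b=\xi_{b^-}-\xi_b+O(\sigma).
\end{equation}
It is therefore enough to show that $\xi_b=O(\sigma)$ for all $b$. We use induction on the value of $r_b$. Let $\lambda$ be one of the entries of $r$, and assume that $\xi_a=O(\sigma)$ whenever $r_a<\lambda$.

{\it Lower bound}: We show, moving downstream along each route, that
\begin{equation}\label{e.low}
D_b(0,t)\ge\phi_b\lambda t-O(\sigma)\qquad\text{for every $b$ with }r_b\ge\lambda .
\end{equation}
First let $s$ be a time with $q_b(s)=0$, so that $D_b(0,s)=q_b(0)+D_{b^-}(0,s)$. If $b^-$ is a buffer with $r_{b^-}\ge\lambda$, then \eqref{e.low} for $b^-$ gives \eqref{e.low} for $b$ at time $s$. Otherwise $\xi_{b^-}=O(\sigma)$, and \eqref{e.xi} gives $\xi_b(s)=\bar q_b(s)+O(\sigma)\ge-O(\sigma)$. Again \eqref{e.low} holds at time $s$.

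For general $t$, let $s$ be the supremum of the zeros of $q_b$ in $[0,t]$, with $s=0$ if there are none. Since $D_b$ is continuous, \eqref{e.low} holds at time $s$. Let $n$ be the node of $b$. On $(s,t)$ we have $q_b>0$, so \eqref{e.gps} and the induction hypothesis give
\[
\sum_{a\in\sB_n}\phi_ar_a(t-s)\le c_n(t-s)\le
\sum_{\substack{a\in\sB_n\\ r_a<\lambda}}\phi_ar_a(t-s)+O(\sigma)+\frac{D_b(s,t)}{\phi_b}\sum_{\substack{a\in\sB_n\\ r_a\ge\lambda}}\phi_a .
\]
Hence $D_b(s,t)\ge\phi_b\lambda(t-s)-O(\sigma)$, which proves \eqref{e.low}. In particular, $\xi_b\ge-O(\sigma)$ whenever $r_b=\lambda$.

{\it Upper bound}: Let $r_b=\lambda$ and $b\in\sB_n$. If $b$ is tight, then $\sum_{a\in\sB_n}\xi_a\le0$ by \eqref{e.cap}. All $a\in\sB_n$ have $r_a\le\lambda$, hence $\xi_a\ge-O(\sigma)$, and it follows that $\xi_b\le O(\sigma)$. If $b$ is not tight, then $r_{b^-}=\lambda$ and $\bar q_b=0\le q_b$. So \eqref{e.xi} gives $\xi_b\le\xi_{b^-}+O(\sigma)$, and we conclude by moving downstream along the route.
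\end{proof}

\subsection{Proof of Theorem \ref{th.fluid}}

We first construct a fluid path when there are no jumps. Let $B$ be the support of the current state and let $r=r(B)$. Serve each buffer $b$ at rate $\phi_br_b$ until a buffer with negative drift empties, or forever if there is no such buffer. Buffers outside $B$ have nonnegative drift, so this piece has positive length. Buffers outside $T(r)$ stay empty, so \eqref{e.bal}--\eqref{e.gps} hold.

Suppose that the piece ends in a state with support $B'$. Then $B'\subseteq T(r)$, and so $r(B')\in P_{B'}\subseteq P_{T(r)}$. The buffer $b$ that has just emptied has $r_b>r_{b^-}$, so $r\notin P_{B'}$ and $r(B')\ne r$. By \eqref{e.alloc}, $r$ is also the allocation for $T(r)$. Lemma \ref{l.alloc} now yields
\[r(B')\prec r .\]
No regime can therefore recur, and the construction covers $[0,\infty)$ with at most $2^{|\sB|}$ pieces. Restarting it after each jump gives a fluid path $\bar q$ of the form described in (i).

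Let $q$ be any solution, and let $\sigma$ be the supremum in \eqref{e.lip}. Within $[0,t]$, all increments of $z-\bar z$ are bounded by $2\sigma$. By Lemma \ref{l.piece}, if $|q-\bar q|\le e$ at the start of a piece, then $|q-\bar q|\le C(e+2\sigma)$ up to the end of that piece. At the endpoint, $q-\bar q$ jumps by at most $2\sigma$, because departures are continuous. Iterating over at most $(m+1)2^{|\sB|}$ pieces proves \eqref{e.lip}. Uniqueness follows on taking $z=\bar z$ and $q(0)=\bar q(0)$. \hfill$\Box$

\subsection{Proof of Proposition \ref{p.exist}}

From now on {\bf A2} is in force. A solution on $(-\infty,0]$ is {\it tempered} if $\liminf_{t\to\infty}|q(-t)|/t=0$. A stationary solution is almost surely tempered, since $|Q(-t)|/t\to0$ in probability.

\begin{Lemma}\label{l.past}
There are constants $H,\delta_0>0$ with the following properties.

{\rm (i)} A fluid path without jumps is empty from time $H|\bar q(0)|$ on.

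{\rm (ii)} If $q$ is a tempered solution whose input satisfies $|z(-t,0)-\mu t|\le\sigma+\delta_0t$ for all $t\ge0$, then $|q(0)|\le4K_0\sigma$.
\end{Lemma}

\begin{proof}
(i) By {\bf A2} the zero function is a fluid path, so \eqref{e.lip} gives $|\bar q(t)|\le K_0|\bar q(0)|$. A piece with $d(r)\ne0$ thus has length at most $2K_0|\bar q(0)|/|d(r)|$. If $d(r)=0$, then $r_b=\rho_b$ for all $b$. In that case $T(r)=\emptyset$ by {\bf A2}, and the network is empty. The claim follows because the number of pieces is bounded.

(ii) We may assume that $\sigma>0$. Put $\delta_0:=1/(16K_0H)$, and call $t>0$ {\it good} if $|q(-t)|\le t/(2H)$. For good $t$, the fluid path without jumps that starts from $q(-t)$ at time $-t$ is empty on $[-t/2,0]$. By \eqref{e.lip},
\begin{equation}\label{e.good}
|q(s)|\le2K_0(\sigma+\delta_0t),\qquad s\in[-t/2,0].
\end{equation}
If $t\ge\sigma/\delta_0$, the right-hand side is at most $t/(4H)$, so $t/2$ is good as well. A good $t$ exists because $q$ is tempered. By repeated halving we find a good $t<\sigma/\delta_0$, and \eqref{e.good} gives the claim.
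\end{proof}

Put $\Sigma_s:=\sup_{t\ge0}\{|Z(s-t,s)-\mu t|-\delta_0t\}$. This is finite by the strong law of large numbers.

Suppose first that the $\Pi_i$ are finite. On bounded intervals $Z$ is then a fluid input, with a drift $0\le\gamma\le\mu$ in place of $\mu$. By Theorem \ref{th.fluid} the solution is unique and continuous in the initial state, so it is a weakly Feller Markov process. Start it empty at a time $-t$, and extend it to the past by zero, with input at the constant rate $\mu$. Lemma \ref{l.past}(ii) bounds its content at time $0$ by $4K_0\Sigma_0$, for every $t$. The Krylov--Bogolyubov theorem now provides an invariant law, and hence a stationary solution.

For uniqueness, note that every tempered solution is bounded by $4K_0\Sigma_s$ at time $s$. By Lemma \ref{l.past}(i), applied with $\gamma$, there are constants $a,a'$ such that the event
\[\{\Sigma_s\le a\}\cap\{Z\text{ has no jump in }(s,s+a']\}\]
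has positive probability and forces all tempered solutions to be empty at time $s+a'$. By ergodicity it almost surely occurs for arbitrarily negative integers $s$. So all tempered solutions coincide.

In general, obtain $Z^m$ from $Z$ by replacing the jumps smaller than $1/m$ by their mean rate. Let $(Q^m,D^m)$ be the corresponding stationary solution. The L\'evy processes $Z^m-Z$ are centered with variance tending to zero. By Doob's inequality on dyadic blocks, the analogues of $\Sigma_0$ for $Z^m$ are therefore tight, and so are the $Q^m(0)$. The $D^m$ are uniformly Lipschitz. Along a subsequence, and on a suitable probability space, $Q^m(0)$ converges, $D^m(0,\cdot)$ converges locally uniformly, and $Z^m\to Z$ in the Skorokhod topology.

The limit $(Q,D)$ is stationary and satisfies \eqref{e.bal} and \eqref{e.cap}. If $Z$ is continuous at $t$ and $Q_b(t)>0$, then $Q_b^m>0$ on a fixed neighborhood of $t$ for all large $m$. The conclusion of \eqref{e.gps} thus holds for $D$ on all subintervals of that neighborhood. Since $Z$ has countably many jumps and $D$ is Lipschitz, \eqref{e.gps} follows by integration. \hfill$\Box$

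\subsection{Proof of Theorem \ref{th.general}}

The big jumps may be much older than the overflow level $u$, and the error in \eqref{e.lip} is then too large to be used directly. Part (ii) of the next lemma deals with this by restarting the fluid approximation on every dyadic time scale.

\begin{Lemma}\label{l.shadow}
Fix $m$. Let $q$ be a tempered solution with input $\bar z+w$, where $\bar z$ is a fluid input with at most $m$ jumps, all in flows of $\sH$, and
\[|w(-t,0)|\le\delta(1+t)\quad\text{for all }t\ge0,\qquad\text{with }\delta\le\delta_0 .\]

{\rm (i)} Let $\bar q$ be the fluid path with input $\bar z$ that is empty in the distant past. If all jumps of $\bar z$ lie in $(-t_0,0]$, then $|q-\bar q|\le C\delta(1+t_0)$ on $[-t_0,0]$.

{\rm (ii)} For each $\ve>0$ there is $\delta(m,\ve)\in(0,\delta_0]$ such that, if $\delta\le\delta(m,\ve)$, some $\ve$-path $y$ with the same jumps as $\bar z$ satisfies $|y(0)-q(0)|\le1$.

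The constants do not depend on the times or the sizes of the jumps.
\end{Lemma}

\begin{proof}
(i) We have $|w(-t_0-t,-t_0)|\le2\delta(1+t_0)+\delta_0t$. Lemma \ref{l.past}(ii), shifted to time $-t_0$, gives $|q(-t_0)|\le8K_0\delta(1+t_0)$. Now apply \eqref{e.lip} on $[-t_0,0]$.

(ii) Choose $l^*\ge1$ such that all jumps occur after time $-2^{l^*+1}$, and put $q^{l^*}:=\bar q$. For $0\le l<l^*$, let $q^l$ be the fluid path with input $\bar z$ that starts at time $-2^{l+1}$ in the state $q(-2^{l+1})$. By (i) and \eqref{e.lip},
\begin{equation}\label{e.dyadic}
|q^l-q|\le C\delta2^l\quad\text{on }[-2^{l+1},0],\qquad0\le l\le l^*,
\end{equation}
with $C$ independent of $l$ and $l^*$.

Fix $l<l^*$. By Theorem \ref{th.fluid}(i), the interval $(-2^{l+1},-2^l)$ contains a closed interval $J_l$ of length $\kappa2^l$ that lies inside a single piece of $q^l$ and a single piece of $q^{l+1}$. Here $\kappa>0$ depends only on $m$ and $|\sB|$. By \eqref{e.dyadic} the two paths are within $3C\delta2^l$ of each other on $J_l$, so their velocities differ by at most $6C\delta/\kappa$. There are finitely many regimes, and their drifts are distinct. For small $\delta$ the two paths must therefore follow the same regime $r$ on $J_l$.

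Join the value of $q^{l+1}$ at the left end of $J_l$ to the value of $q^l$ at the right end by a straight line. This segment is nonnegative and vanishes outside $T(r)$. Its velocity is within $3C\delta/\kappa$ of $d(r)$.

Let $y$ follow $q^{l^*}$ at first, and pass from $q^{l+1}$ to $q^l$ along this segment, for $l=l^*-1,\dots,0$. If $3C\delta/\kappa\le\ve$, then $y$ is an $\ve$-path with the jumps of $\bar z$. Finally, $|y(0)-q(0)|=|q^0(0)-q(0)|\le C\delta$, which is at most $1$ for small $\delta$.
\end{proof}

Fix $\eta\in(0,1)$. A jump of a flow in $\sH$ at time $-t\le0$ is called {\it big} if it exceeds $\eta(u+t)$. Let $N=(N_j)_{j\in\sH}$ count the big jumps. The $N_j$ are independent Poisson variables, and by Karamata's theorem
\begin{equation}\label{e.mean}
\E N_j=\int_0^\infty\Pi_j\big((\eta(u+t),\infty)\big)\,{\rm d}t\sim\frac{\eta^{-\alpha_j}}{\alpha_j-1}\,p_j(u).
\end{equation}
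Let $W(t)$ be $Z(-t,0)-\mu t$ minus the big jumps in $(-t,0]$, and put
\[\Theta:=\sup_{t\ge0}\frac{|W(t)|}{u+t}.\]
The variable $\Theta$ is independent of the big jumps.

\begin{Lemma}\label{l.small}
{\rm (i)} For each $\eta$, we have $\Theta\to0$ in probability as $u\to\infty$.

{\rm (ii)} Given $\delta,\omega>0$, we have $\pr(\Theta>\delta)=o(u^{-\omega})$ for every sufficiently small $\eta$.
\end{Lemma}

\begin{proof}
Part (i) follows from the strong law of large numbers, since $\pr(N=0)\to1$.

For (ii) it is enough to treat one coordinate $W_j$. If $j\notin\sH$, the integral in \eqref{e.mean} is rapidly decreasing. We may therefore remove the jumps above $\eta(u+t)$ from $W_j$ in this case too. Then $W_j$ differs from a centered process $M$ with independent increments by at most $t\int_{(\eta u,\infty)}x\,\Pi_j({\rm d}x)$, which is at most $\delta t/2$ for large $u$.

Choose $\beta\in(1,2)$ with $\int x^\beta\,\Pi_j({\rm d}x)<\infty$, and let $h=2^lu$ with $l\in\N_0$. On $[0,2h-u]$ the jumps of $M$ are bounded by $a:=2\eta h$, and its variance is at most
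\[V:=2h\,a^{2-\beta}\int x^\beta\,\Pi_j({\rm d}x).\]
Bennett's maximal inequality states that $\pr(\sup|M|\ge v)\le2(eV/(av))^{v/a}$, where the supremum is over this interval. For $v=\delta h/2$ the bound equals $C\,h^{-(\beta-1)\delta/(4\eta)}$, with $C$ independent of $h$. If $|M(t)|>\delta(u+t)/2$ for some $t$, then $\sup|M|\ge v$ for the $h$ with $u+t\in[h,2h)$. Summing over $l$ proves (ii) as soon as $(\beta-1)\delta/(4\eta)>\omega$.
\end{proof}

\begin{Lemma}\label{l.psi}
The function $\Psi_E$ is continuous on $(0,\infty)^m\times[0,\infty)^m$ and positively homogeneous of degree one. The set $\{\Psi_E=1\}$ has Lebesgue measure zero.
\end{Lemma}

\begin{proof}
By \eqref{e.lip}, $\Psi_E$ is Lipschitz in $\boldsymbol x$, uniformly in $\boldsymbol t$. Now move each $t_l$ by less than $\theta<\min_lt_l$. The union of the intervals $[-t_l-\theta,-t_l+\theta]$ has at most $m$ components. Over each component the two inputs have the same increment, so the difference between the two fluid paths changes by $O(\theta)$. Outside the components \eqref{e.lip} applies with equal inputs. So $\Psi_E$ changes by $O(\theta)$.

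Homogeneity holds because \eqref{e.bal}--\eqref{e.gps} are invariant under a common scaling of time and space. Each ray from the origin thus meets $\{\Psi_E=1\}$ at most once, which gives the last claim.
\end{proof}

We now prove the theorem. The rescaled process $q(t):=Q(ut)/u$ is almost surely a tempered solution with input $\bar z+w$. Here $\bar z$ is the fluid input formed by the rescaled big jumps, and $|w(-t,0)|\le\Theta(1+t)$.

\vspace{2mm}

{\it A given number of big jumps}: Let $C_E^\eta(\bk)$ be defined by \eqref{e.const}, with the integral restricted to $x_l>\eta(1+t_l)$ for all $l$. It is finite. We claim that, for every $\eta$ and every $\bk\ne0$,
\begin{equation}\label{e.fixed}
\lim_{u\to\infty}\frac{\pr(Q_E>u,\,N=\bk)}{p^{\bk}(u)}=C_E^\eta(\bk).
\end{equation}
The rescaled ages and sizes $(t,x)$ of the big jumps of flow $j$ form a Poisson process on $\{x>\eta(1+t)\}$. By {\bf A1} and \eqref{e.mean}, its intensity measure divided by $p_j(u)$ converges weakly to $\alpha_jx^{-\alpha_j-1}{\rm d}t\,{\rm d}x$ on this set. Given $N=\bk$, the randomly labeled points $(t_l,x_l)$ are independent, and their laws converge to the normalized limit measures. In particular, $t_0:=1+\max_lt_l$ is tight.

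On $\{\Theta\le\delta_0\}$, Lemma \ref{l.shadow}(i) gives
\[|Q_E/u-\Psi_E(\boldsymbol t,\boldsymbol x)|\le C\,\Theta\,(1+t_0).\]
By Lemma \ref{l.small}(i) and independence, $\Theta\to0$ in probability also given $N=\bk$. Together with Lemma \ref{l.psi}, this shows that $\pr(Q_E>u\mid N=\bk)$ converges to the probability of $\{\Psi_E>1\}$ under the limit law. Multiplying by $\pr(N=\bk)\sim\prod_j(\E N_j)^{k_j}/k_j!$ gives \eqref{e.fixed}.

\vspace{2mm}

{\it Lower bound}: Letting $\eta\downarrow0$ in \eqref{e.fixed} proves the inequality in (i). If $C_E(\bk)>0$, then clearly $\bk\in\sK_E$. Conversely, let $\bk\in\sK_E$. Take a fluid path that makes a buffer in $E$ nonempty, observe it at such a moment that is not a jump time, and add jumps of size zero if necessary. This gives a point of $(0,\infty)^m\times[0,\infty)^m$, with $m=|\bk|$, at which $\Psi_E>0$. By Lemma \ref{l.psi}, $\{\Psi_E>1\}$ then has nonempty interior, so $C_E(\bk)>0$. This proves (i).

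\vspace{2mm}

{\it Upper bound}: Fix $\omega>0$. If $\sM_E\ne\emptyset$, take it so large that $u^{-\omega}=o(p^{\bk}(u))$ for all $\bk\in\sM_E$. Choose $m$ such that $m\ge|\bk|$ for all $\bk\in\sM_E$ and $m\min_{j\in\sH}(\alpha_j-1)>\omega$. By \eqref{e.mean}, $\pr(|N|>m)=o(u^{-\omega})$ for every $\eta$.

The sets $\sK_E^\ve$ decrease as $\ve\downarrow0$. So there is $\ve>0$ such that $\sK_E^\ve$ and $\sK_E^+$ contain the same vectors $\bk$ with $|\bk|\le m$. Put $\delta:=\delta(m,\ve)$, and take $\eta\le\delta$ small enough for Lemma \ref{l.small}(ii).

Suppose that $Q_E>u$, $\Theta\le\delta$ and $|N|\le m$. The $\ve$-path from Lemma \ref{l.shadow}(ii) then has a nonempty buffer in $E$ at time $0$, so $N\in\sK_E^+$. Consequently,
\[
\pr(Q_E>u)=\sum_{\bk\in\sK_E^+,\ |\bk|\le m}\pr(Q_E>u,\,N=\bk)+o(u^{-\omega}).
\]
If $\sK_E^+=\emptyset$ we are done, since $\omega$ was arbitrary. Otherwise, each non-minimal $\bk$ in the sum strictly dominates some $\bk'\in\sM_E$, and so contributes $O(p^{\bk}(u))=o(p^{\bk'}(u))$. Also $0\notin\sK_E^+$, by Lemma \ref{l.shield}(ii) below with $A$ the set of all flows. In view of \eqref{e.fixed}, it only remains to show that $C_E(\bk)=C_E^\eta(\bk)$ for $\bk\in\sM_E$.

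Suppose that $\Psi_E(\boldsymbol t,\boldsymbol x)>1$ while $x_l\le\eta(1+t_l)$ for some $l$. Apply Lemma \ref{l.shadow}(ii) to the corresponding fluid path, with the $l$-th jump playing the role of $w$. This is allowed because $\eta\le\delta$. It follows that the vector counting the other jumps belongs to $\sK_E^\ve$, and hence to $\sK_E^+$. This contradicts the minimality of $\bk$, and the expansion in (ii) is proved.

Finally, $p^{\bk}$ is regularly varying with index $-\sum_jk_j(\alpha_j-1)$. If $E$ is non-degenerate, the terms with the largest index have positive constants by (i), which gives the last statement. \hfill$\Box$

\subsection{Proofs of Theorems \ref{th.one} and \ref{th.path}}

Both proofs consist of locating $\sK_i^+$. Call a set $A$ of flows {\it shielded} if, for every $j\in A$ and every node $n$ on the route of $j$,
\begin{equation}\label{e.shield}
\sum_{b\in\sB_n\cap\sB(A)}\phi_b(\rho_b\wedge\rho_j)+\sum_{b\in\sB_n\setminus\sB(A)}\phi_b\rho_j<c_n ,
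\end{equation}
where $\sB(A)$ is the set of buffers of the flows in $A$.

\begin{Lemma}\label{l.shield}
Let $\ve$ be smaller than every nonzero $|d_b(r)|$, over all buffers $b$ and regimes $r$.

{\rm (i)} If a piece of an $\ve$-path starts in a state with support $B$, then its regime is $r(B)$.

{\rm (ii)} If $A$ is shielded and an $\ve$-path has no jumps in the flows of $A$, then the buffers in $\sB(A)$ stay empty along that path.
\end{Lemma}

\begin{proof}
(i) Let $r$ be the regime of the piece, so that $B\subseteq T(r)$. A buffer $b\notin B$ has nonnegative velocity. Hence $d_b(r)\ge-\ve$, and so $d_b(r)\ge0$. Thus $r\in P_B$, and $r$ satisfies \eqref{e.alloc}.

(ii) Consider a piece that starts with $B\cap\sB(A)=\emptyset$, and let $r=r(B)$. Since $r\in P_B$, we have $r_a\le\rho_a$ for all $a\in\sB(A)$. Suppose that a buffer $b\in\sB_n$ of a flow $j\in A$ is tight. Then $r_a\le r_b\le\rho_j$ for all $a\in\sB_n$. So $c_n=\sum_{a\in\sB_n}\phi_ar_a$ is at most the left-hand side of \eqref{e.shield}, a contradiction. Hence no buffer in $\sB(A)$ is tight, and all of them stay empty during the piece. Induction over the pieces completes the proof.
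\end{proof}

{\it Proof of Theorem \ref{th.one}}: Let $j\in A_i$. Every flow $l$ that meets $j$ and has $\rho_l<\rho_j$ also lies in $A_i$. For $A=A_i$, each term in \eqref{e.shield} is therefore at most $\phi_b\rho_b$, so $A_i$ is shielded by {\bf A2}. By Lemma \ref{l.shield}, every $\bk\in\sK_i^+$ has $k_j\ge1$ for some $j\in A_i\cap\sH$. If $A_i\cap\sH=\emptyset$, then $\sK_i^+=\emptyset$ and Theorem \ref{th.general} gives rapid decrease.

Otherwise, each term with $|\bk|\ge2$ in Theorem \ref{th.general}(ii) is $o(p_j(u))$ for some $j\in A_i\cap\sH$. A unit vector $\boldsymbol e_j$ either lies in $\sM_i$, or lies outside $\sK_i^+$ and has $C_i(\boldsymbol e_j)=0$. For one jump of flow $j$ we have $\Psi_i(t,x)=x\,g_{ij}(t/x)$, and the substitution $t=xs$ gives
\[
C_i(\boldsymbol e_j)=\int_0^\infty\!\!\int_0^\infty{\bf 1}\{x\,g_{ij}(s)>1\}\,\alpha_jx^{-\alpha_j}\,{\rm d}x\,{\rm d}s=C_{ij}.
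\]
This proves the expansion. The last statement follows from $C_{ii}>0$. \hfill$\Box$

\vspace{2mm}

{\it Proof of Theorem \ref{th.path}}: Let $\bk\in\N_0^{\sH}$ have support $S$. If $i\in S$, then clearly $\bk\in\sK_i$. Suppose that $i\notin S$.

If $\Delta(S)>0$, take $A:=\{j\notin S:\rho_j\le\rho_i\}$, which contains $i$. For $j\in A$, the term of buffer $b$ in \eqref{e.shield} is at most $\phi_b\theta_b^S$. So $A$ is shielded, and $\bk\notin\sK_i^+$ by Lemma \ref{l.shield}.

If $\Delta(S)<0$, let all flows in $S$ jump at the same time into the empty network. Let $B$ be the set of their entry buffers, and let $r=r(B)$. Suppose that flow $i$ stays empty during the piece that follows. Then $r_b=\rho_i$ for all of its buffers, so every tight buffer at a node on its route has $r_b\ge\rho_i$. The same is true at any other node $n$, because there $c_n>\rho_i\sum_{b\in\sB_n}\phi_b$.

The buffers in $B$ are tight, and a buffer that is not tight has $r_b=r_{b^-}$. Moving downstream along each route, we obtain $r_b\ge\theta_b^S$ for all $b$. Since $\Delta(S)<0$, this violates a capacity constraint. Hence flow $i$ does build up a backlog, and $\bk\in\sK_i$.

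We conclude that $\sK_i^+=\sK_i$ and $\sM_i=\{{\bf 1}_S:S\in\mathscr S_i\}$. Theorem \ref{th.general} now gives all the assertions. \hfill$\Box$

\end{document}
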